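# A Short Proof of Bayesian Consistency for Risk-Aware MPC with Countably Many Distinguishable Models

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Li, Lin, Zhou and Zhang base the convergence of their risk-aware model predictive control (MPC) scheme on the strong consistency of the exact Bayesian posterior over a countable parameter space. We derive this theorem by integrating one pointwise consequence of Bayes' rule, without martingale theory or any probabilistic limit theorem. The prior must give the true parameter positive mass, and the state and input must stay in a compact set. On this set, the transition kernels must be continuous in the state and input, and each false kernel must differ from the true one. The last condition is weaker than the original linear independence assumption. Continuity is used tacitly in the original proof, and an example shows that it cannot simply be omitted. The argument also gives an explicit error bound that is uniform over all future times.**

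## I. Introduction

A controller that learns during a single run chooses its own data, so consistency results for independent samples do not apply to it directly. For countably many candidate models, Li, Lin, Zhou and Zhang [1, Theorem IV.2] state that the posterior nevertheless concentrates on the true model with probability 1. They assume compactness, positive prior mass at the truth, and linearly independent transition kernels. Their proof first treats the predictive kernel, using relative entropy, the Borel–Cantelli lemma and Pinsker's inequality. It then recovers the posterior through subsequences and weak convergence in $\ell^1$. A follow-up [2] formulates the independence condition across limit points of the trajectory.

The shortest earlier route that we know at this generality is classical and has two stages. First, Hellinger integrals show that each false model is eventually rejected, as in Kakutani [3] and Kabanov, Liptser and Shiryaev [4]. Second, a martingale argument passes from single models to their countable mixture. This can be done by Doob's method [5] (see Yashin [6] for denumerable parameter sets), or by pooling the tail of the prior as in Hutter [7, Section 5]. Walker's square-root method [8], as presented in [9, Theorem 3.8], handles all false models at once. However, it needs a common separation from the truth and summable square roots of the prior weights, and neither is available in [1].

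In this paper, we give a one-stage proof that needs neither restriction. Bayes' rule bounds the posterior weight of a false model in two ways: through its prior weight, and through its overlap with the truth. We integrate both bounds at the first time an error occurs. Consistency then reduces to the fact that a numerical series $\sum_i\min\{a_i,\lambda_i^N\}$, with $\sum_i a_i\le1$ and $0\le\lambda_i<1$, tends to zero.

The ingredients are known. Bounding errors by pairwise minima and geometric means is standard in hypothesis testing [10]. The normalized geometric mean of two kernels is Vovk's construction [11], also used in [12, Lemma 4]. Decomposing at a first passage is the idea behind Ville's inequality [13]. Our contribution is their combination in Lemma IV.1, which replaces both classical stages. No result from these works is assumed.

## II. Problem Formulation

The system studied in [1] is

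$$x_{k+1}=f(x_k,u_k,\theta^*)+w_k,$$

where $x_k\in\mathbb R^n$, $f$ is measurable, and the $w_k$ are i.i.d. with density $\varphi$. As in the convergence analysis of [1], the parameter space $\Theta=\{\theta_0,\theta_1,\dots\}$ is countable and the posterior is computed exactly. We index the candidates so that $\theta_0=\theta^*$, and write

$$a_i=\pi_0(\theta_i),\qquad z_k=(x_k,u_k),\qquad q_i(x'|z)=\varphi\big(x'-f(z,\theta_i)\big),$$

where $\pi_0$ is the prior. A *kernel* is a jointly measurable family $r(\cdot|z)$ of probability densities on $\mathbb R^n$. Our proofs do not use the additive form of the kernels $q_i$, and they allow these densities to vanish.

The input $u_k$ may be any measurable function of $x_0,\dots,x_k$, and $x_0$ is fixed. A random initial state and controller randomization, independent of the noise, are covered by fixing their values and averaging the resulting bounds. If $f$ or the controller is defined only for states in a set $\mathcal X$ that the true system never leaves, we extend it measurably. The symbol $\Pr$ always refers to the true system.

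## III. Bayesian Risk-Aware MPC

### A. Bayesian Update

A *history* is a finite sequence $h=(x_1,\dots,x_k)$ with $k\ge1$. It determines $z_0,\dots,z_k$. We write $h_k$ for the history observed at time $k$. For a kernel $r$, put

$$r(h)=\prod_{j=0}^{k-1}r(x_{j+1}|z_j).$$

This is the density of the first $k$ states when the same controller drives a system with kernel $r$. The posterior is $\pi_k=\pi(\cdot|h_k)$, where

$$\pi(\theta_i|h)=\frac{a_iq_i(h)}{\sum_j a_jq_j(h)}.\tag{1}$$

The denominator integrates to one and is at least $a_0q_0(h)$. If $a_0>0$, it is therefore finite and positive with probability 1, and we consider the posterior only at such histories.

A measurable set $B$ of histories is *prefix-free* if no member is a proper initial segment of another. Let $\int_B$ denote the Lebesgue integral over the members of length $k$, summed over $k$. For prefix-free $B$ the events $\{h_k\in B\}$, $k\ge1$, are disjoint, whichever kernel generates the states. Adding their probabilities gives

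$$\int_B r\le1\ \text{ for every kernel } r,\qquad \int_B q_0=\Pr(h_k\in B\text{ for some }k).\tag{2}$$

### B. Risk-Aware Control Policy

Fix $0<\gamma<1$. The credible set $\mathcal C_k^\gamma$ consists of the candidates that lie, in every coordinate, between the $(1-\gamma)/2$ and $(1+\gamma)/2$ quantiles of $\pi_k$. The controller of [1] picks a candidate in $\mathcal C_k^\gamma$ whose optimal finite-horizon cost is largest. It then applies the first stage of an optimal policy $\psi_k^r$ for that candidate. The consistency proof does not depend on this choice.

## IV. Convergence Analysis

### A. Consistency of the Bayesian Estimator

**Definition IV.1.** *The estimator is* strongly consistent *if $\pi_k(\theta^*)\to1$ with probability 1, or equivalently, if $\pi_k\to\delta_{\theta^*}$ in total variation with probability 1.*

The overlap of model $i$ with the truth at $z$ is the Hellinger affinity

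$$\rho_i(z)=\int\sqrt{q_0(x'|z)\,q_i(x'|z)}\,dx'=1-\frac12\int\Big(\sqrt{q_0(x'|z)}-\sqrt{q_i(x'|z)}\Big)^2dx'.\tag{3}$$

For a history of length $k$, let $A_i(h)=\prod_{j<k}\rho_i(z_j)\in[0,1]$.

**Assumption IV.1.** *The prior satisfies $a_0>0$.*

**Lemma IV.1.** *Under Assumption IV.1, for all $\epsilon>0$ and all numbers $\delta_1,\delta_2,\ldots\ge0$,*

$$\Pr\Big(\exists k\ge1:\ 1-\pi_k(\theta^*)>\epsilon\ \text{ and }\ A_i(h_k)\le\delta_i\ \ \forall i\ge1\Big)\le\frac1{\epsilon a_0}\sum_{i\ge1}\min\{a_i,\delta_i\}.$$

*Proof.* Define the kernel $g_i=\sqrt{q_0q_i}/\rho_i$, taking $g_i=q_0$ wherever $\rho_i=0$. The denominator in (1) is at least each of its terms. Hence, for almost every history,

$$a_0q_0(h)\,\pi(\theta_i|h)\le\min\{a_0q_0(h),\,a_iq_i(h)\}\le\sqrt{q_0(h)q_i(h)}=A_i(h)\,g_i(h).\tag{4}$$

Call $h$ *bad* if $1-\pi(\theta^*|h)>\epsilon$ and $A_i(h)\le\delta_i$ for all $i\ge1$. Let $B$ be the set of bad histories with no bad proper initial segment. It is prefix-free, and the probability to be bounded is $\int_Bq_0$.

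On $B$, the left side of (4) is at most $a_iq_i(h)$ and also at most $\delta_ig_i(h)$. By (2), applied to $q_i$ and to $g_i$, its integral over $B$ is at most $\min\{a_i,\delta_i\}$. Since $\sum_{i\ge1}\pi(\theta_i|h)>\epsilon$ on $B$,

$$\epsilon a_0\int_Bq_0\le\sum_{i\ge1}\int_B a_0q_0\,\pi(\theta_i|\cdot)\le\sum_{i\ge1}\min\{a_i,\delta_i\}.\qquad\square$$

**Assumption IV.2.** *With probability 1, all $z_k$ lie in a fixed compact set $\mathcal Z$, and:*

*(a) for every $i$ and $x'$, the map $z\mapsto q_i(x'|z)$ is continuous on $\mathcal Z$;*

*(b) for every $i\ge1$ and $z\in\mathcal Z$, the densities $q_i(\cdot|z)$ and $q_0(\cdot|z)$ differ on a set of positive measure.*

**Theorem IV.2.** *Under Assumptions IV.1 and IV.2, the estimator is strongly consistent. Moreover, $\lambda_i:=\sup_{z\in\mathcal Z}\rho_i(z)<1$ for each $i\ge1$, and for all $\epsilon>0$ and $N\ge1$,*

$$\Pr\Big(\sup_{k\ge N}\big(1-\pi_k(\theta^*)\big)>\epsilon\Big)\le\frac1{\epsilon a_0}\sum_{i\ge1}\min\{a_i,\lambda_i^N\}.\tag{5}$$

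*Proof.* The last integral in (3) is positive by (b). It is lower semicontinuous in $z$ by (a) and Fatou's lemma. It therefore has a positive minimum on $\mathcal Z$, so $\lambda_i<1$.

For $k\ge N$ we have $A_i(h_k)\le\lambda_i^N$, and Lemma IV.1 with $\delta_i=\lambda_i^N$ gives (5). Each term of the series tends to zero as $N\to\infty$ and is bounded by the summable $a_i$, so the series tends to zero. Thus $\Pr\big(\limsup_k(1-\pi_k(\theta^*))>\epsilon\big)=0$ for every $\epsilon>0$. $\square$

*Remark (relation to the hypotheses of [1]).* Theorem IV.2 contains [1, Theorem IV.2], with the hypotheses understood as its proof uses them.

- Assumption IV.1 is unchanged, and $\mathcal Z=\mathcal X\times\mathcal U$, the state–input space, is compact by [1, Assumption III.2].
- The linear independence in [1, Assumption IV.2] is applied there to the functions $q_i(\cdot|z)$ at an arbitrary limit point $z$. In particular, it excludes the relation $q_i(\cdot|z)-q_0(\cdot|z)=0$. These densities are continuous in $x'$ by [1, Assumption III.1], so (b) follows.
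- Condition (a) is not listed in [1], but is used to pass to the limit in its equation (8) along convergent states and inputs. It holds when $\varphi$ and each $f(\cdot,\theta_i)$ are continuous.

Section V shows that the statement becomes false if (a) is simply deleted, or if independence is required only jointly in $(x',x,u)$. Section IV-C covers the case where distinguishability is known only at limit points of the trajectory.

### B. Convergence of the Control Policy

The second convergence result of [1] follows directly.

**Theorem IV.3.** *Let the controller be that of Section III-B, with $0<\gamma<1$, and let Assumptions IV.1 and IV.2 hold. With probability 1, for all large $k$, $\mathcal C_k^\gamma=\{\theta^*\}$ and $\psi_k^r$ is an optimal policy for the true system.*

*Proof.* By Theorem IV.2, eventually $\pi_k(\theta^*)>(1+\gamma)/2$. The other candidates then have total mass below $(1-\gamma)/2$. In each coordinate, both quantiles therefore equal that coordinate of $\theta^*$. So $\theta^*$ is the only candidate the controller can pick. $\square$

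### C. Consistency Requirement

Assumption IV.2 served only to make the products $A_i$ small. A different choice of $\delta_i$ gives a condition on the realized trajectory that involves neither compactness nor continuity. This is the classical Hellinger-sum condition of [3], [4].

**Proposition IV.4.** *Under Assumption IV.1 alone, $\pi_k(\theta^*)\to1$ almost surely on the event*

$$E=\Big\{\sum_{k\ge0}\big(1-\rho_i(z_k)\big)=\infty\ \text{ for every } i\ge1\Big\}.$$

*Proof.* On $E$ each $A_i(h_k)$ tends to zero, because $\rho\le e^{-(1-\rho)}$. Fix $m\ge1$, and take $\delta_i=m^{-2}$ for $i\le m$ and $\delta_i=1$ for $i>m$. On $E$, the inequalities $A_i(h_k)\le\delta_i$ hold simultaneously for all large $k$. Lemma IV.1 gives

$$\Pr\Big(E\cap\big\{\limsup_k(1-\pi_k(\theta^*))>\epsilon\big\}\Big)\le\frac1{\epsilon a_0}\Big(\frac1m+\sum_{i>m}a_i\Big).$$

Let $m\to\infty$, and then $\epsilon\downarrow0$. $\square$

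Suppose the kernels are continuous in $z$. A trajectory then lies in $E$ as soon as each false model differs from the truth at some limit point of $(z_k)$. Indeed, lower semicontinuity keeps infinitely many terms $1-\rho_i(z_k)$ above a positive constant. The limit point may depend on the model and on the sample path. In particular, linear independence of the densities taken jointly over a family of limit points, the notion considered in [2], is sufficient.

## V. Examples and Discussion

*Why the hypotheses of [1] must be read as above.* Take the compact sets $\mathcal X=[-1,2]$, $\mathcal U=[0,1]$ and $\Theta=\{0\}\cup\{1/j:j\ge1\}$, with a prior that is positive everywhere. Let

$$x_{k+1}=\theta^*b(u_k)+w_k,\qquad \varphi(w)=\cos^2(\pi w/2)\,\mathbf 1_{\{|w|\le1\}},$$

where $b(u)=u$ for $u>0$ and $b(0)\in\{0,1/4\}$. The noise has mean zero, and $\varphi$ is continuously differentiable with bounded derivative. Apply the inputs $u_0=0$ and $u_k=4^{-k}$ for $k\ge1$. The consistency proof in [1] places no restriction on how inputs in $\mathcal U$ are chosen. Moreover, with zero cost, which meets the convexity conditions of [1], these inputs are a valid choice of MPC minimizers.

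The kernels are linearly independent at every $(x,u)$ with $b=b(u)>0$. To see this, evaluate a vanishing linear combination on the interval $\big(1+b/(j+1),\,1+b/j\big)$. There the kernel for $1/j$ is positive, and the kernels for all smaller parameters vanish. By induction on $j$, the coefficient of each $1/j$ is zero, and then so is the coefficient of $0$.

Nevertheless, consistency fails. Since $\int|\varphi'|=2$, the total variation distance between $\varphi$ and its shift by $t\ge0$ is at most $t$. The laws of the state sequence under $\theta^*=0$ and $\theta^*=1$ are product measures, so their distance is at most

$$\sum_{k\ge0} b(u_k)\le\frac14+\frac13<1.$$

Consistency at both parameters would give the event $\{\pi_k(0)\to1\}$ probability 1 under the first law and 0 under the second, which is impossible.

With $b(0)=1/4$, independence holds at every $(x,u)$ and only continuity in $(x,u)$ fails. With $b(0)=0$, the kernels are continuous and are independent jointly in $(x',x,u)$, but they coincide at $u=0$.

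*Gaussian noise.* Nondegenerate Gaussian noise rules out a compact state space, but Proposition IV.4 still applies. For covariance $\Sigma$, completing the square gives

$$\rho_i(z)=\exp\Big(-\tfrac18\Delta_i(z)^\top\Sigma^{-1}\Delta_i(z)\Big),\qquad \Delta_i(z)=f(z,\theta_i)-f(z,\theta^*).$$

So $E$ is the event that $\sum_k\|\Delta_i(z_k)\|^2=\infty$ for every false model, which is a cumulative excitation condition.

*Comparison of the proofs.* The main difficulty with infinitely many candidates is that posterior mass could drift to ever later indices while each fixed false model is rejected. In [1], this is addressed by summing the coordinatewise estimates (9) of that paper. Those estimates hold only after a time that depends on the coordinate, so that step needs a further tightness argument. The classical proof first shows that each likelihood ratio tends to zero almost surely. It then applies martingale convergence or a maximal inequality to rule out the drift.

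The present proof never establishes the convergence of a likelihood ratio or of a predictive kernel. The two bounds in (4) are integrated over the same set of histories. The term $\lambda_i^N$ rejects model $i$, the term $a_i$ prevents the drift, and the choice of $B$ covers all times at once. The only probabilistic fact behind Lemma IV.1 is (2): disjoint events have total probability at most one.
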